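# How Small Can Centrality Regions Be? The Sample–Volume Trade-off for Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A centrality region should contain a new observation with prescribed probability and have small volume. We determine, up to logarithmic factors in the exponent, how small such a region can be made in high dimension. The data follow a mixture of at most $n^{1/8}$ arbitrary log-concave densities on $\mathbb R^d$, with no smoothness, conditioning or separation assumptions. For $\log^4 d\le\log n\le d$, we construct conformal regions whose volume is within a factor $\exp\{O(d\log^4 d/\log n)\}$ of the smallest Borel set whose coverage is higher by a fixed margin. A factor $\exp\{\Omega(d/\log n)\}$ is unavoidable, already for uniform distributions on convex bodies. Regions based on distance-profile C-scores, in contrast, are too large by a factor $1.1^d$ on the cube until the sample is exponentially large. The main tool is an approximation of log-concave laws by low-degree polynomial images of a Gaussian vector, with error measured on convex test functions. The results concern sample size; the procedure is not computationally efficient.

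## 1 Introduction

Regions of typical values are used to screen multivariate observations, compositions and networks for atypical elements. Conformal calibration gives such a region the right coverage whatever score defines it, so the quality of a score shows in the size of its regions. Zhou et al. [2026] introduced centrality scores (C-scores) to obtain small regions for multimodal data. They proved that, in fixed dimension, C-scores eventually order points by density, which is the ordering that minimizes volume. They also noted that performance can suffer when the sample is sparse relative to the dimension. This leaves a basic question: how close to the smallest region can any method come from such a sample?

We answer it for mixtures of log-concave densities. Up to a factor $\log^4 d$, the logarithm of the best achievable volume ratio is

$$\frac{d}{\log n}.$$

Theorem 1 gives the upper bound for $\log^4 d\le\log n\le d$, allowing a fixed margin in the coverage of the comparison set. Theorem 2 gives the lower bound. Thus, for $0<a<1$, a ratio $\exp(d^{a})$ costs $\exp(d^{1-a+o(1)})$ observations. A ratio $\exp(\log^5 d)$ is attainable from $e^{o(d)}$ observations, whereas a bounded ratio is not.

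Related results address other regimes or other benchmarks. Conformal density level sets are asymptotically efficient in fixed dimension [Lei et al., 2013]. Log-concave density estimation has squared Hellinger risk of order $n^{-2/(d+1)}$, up to logarithms [Kim and Samworth, 2016, Kur et al., 2019], which is uninformative when $\log n=o(d)$. For one log-concave component, the slicing theorem [Klartag and Lehec, 2025] implies that a covariance ellipsoid is within a factor $e^{O(d)}$ of optimal. Scott and Nowak [2006] and Gao et al. [2025] allow arbitrary distributions but compete with a restricted family of sets, such as unions of balls. Polynomial approximation has recently been used for high-dimensional regression and distribution learning [Bizeul and Klartag, 2025a, arXiv:2612.27425]; see arXiv:2612.44755 for the strongly log-concave approximation theory. We know of no published result that determines the trade-off against all Borel sets for the full log-concave class, even with one component.

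Section 2 describes the model and the limitation of C-scores. Section 3 gives the procedure and the two bounds, and Section 4 the approximation theorems behind them. All proofs are in the Appendix.

## 2 Log-concave mixtures and centrality regions

Throughout, $c,C>0$ denote absolute constants and $d$ exceeds an absolute constant. A density is log-concave if it equals $e^{-V}$ for a convex $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$. It is isotropic if it has mean zero and identity covariance. Let $\mathcal F_{d,m}$ be the set of mixtures of at most $m$ log-concave densities. Components may overlap and may have sharp boundaries and arbitrary nonsingular covariances.

**Example 1** (Multivariate data). *Gaussian mixtures and uniform distributions on disjoint unions of convex bodies belong to this model.*

**Example 2** (Compositions and networks). *So do mixtures of Dirichlet laws with parameters at least one, and mixtures of log-concave laws on the polytope of graph Laplacians with bounded edge weights. Volume is taken in the affine hull.*

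For a law $P$ with density $f$, the benchmark at coverage $\beta$ is

$$v_f(\beta)=\inf\{\operatorname{vol}(A):A\text{ Borel},\ P(A)\ge\beta\}.$$

The split conformal region of a score consists of the points whose score is at least the $\lfloor(n_{\rm cal}+1)\alpha\rfloor$-th smallest of $n_{\rm cal}$ calibration scores. It is the whole space if this index is zero.

The C-score of $x$ is a decreasing function of $\int_0^1\hat F_x^{-1}(u)w(u)\,du$. Here $\hat F_x$ is the empirical distribution function of the distances from $x$ to the training points, and the default weight is $w(u)=e^{-\tau u}$. No choice of $\tau$ avoids an exponential loss.

**Proposition 1.** *Draw $n\le e^{cd}$ training and calibration points uniformly from $[-\frac12,\frac12]^d$. With probability at least $1-e^{-cd}$, the C-score region has volume at least $1.1^d$, simultaneously for all $\alpha\in(0,1)$ and all integrable weights $w\ge0$.*

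The cube has volume one and scalar covariance, so standardizing by that covariance does not help.

## 3 Centrality regions of nearly optimal size

Assume $\log^4d\le\log n\le d$. Put $m=\lfloor n^{1/8}\rfloor$ and $N=d^{10}$. Theorem 4 below supplies a finite set $\mathcal G=\mathcal G_\varepsilon$ of densities that does not depend on the data. We take $\varepsilon=C\log^2d/\log n$, with $C$ large enough that $\log|\mathcal G|\le n^{1/8}$.

---

**Algorithm 1** Centrality region for log-concave mixtures

**Input:** $n$ training points, $n$ calibration points, level $\alpha$.

1. For each set $I$ of $N$ points in the first half of the training sample, compute its sample mean $\hat\mu_I$ and covariance $\hat\Sigma_I$. For $g\in\mathcal G$ put $g_I(x)=(\det\hat\Sigma_I)^{-1/2}g(\hat\Sigma_I^{-1/2}(x-\hat\mu_I))$.
2. Let $\mathcal H$ consist of all mixtures of $m$ densities $g_I$ with weights in $\{0,1/n,\dots,1\}$.
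3. With $P_n$ the empirical law of the second half, choose
$$\hat g\in\arg\min_{g\in\mathcal H}\ \max_{g'\in\mathcal H}\ \max_{t\in\{1,\dots,d^3\}}\ t\,P_n(g'>e^{2t}g).$$

**Output:** The split conformal region $\hat C_\alpha$ of the score $\hat g$.

---

The procedure needs neither the number of components nor the volume of any candidate region.

**Theorem 1.** *Let $\log^4d\le\log n\le d$, and let the observations and a new point $X$ be i.i.d. from a law $P$ with density $f\in\mathcal F_{d,m}$, where $m=\lfloor n^{1/8}\rfloor$. Put*

$$r_n=\frac{Cd\log^4d}{\log n}.$$

*Then $\mathbb P(X\in\hat C_\alpha)\ge1-\alpha$. With probability at least $1-2/n$, both of the following hold.*

*(a) For all $\delta\in[1/d,1]$, $\;P(|\log\hat g-\log f|>r_n/\delta)\le\delta$.*

*(b) For all $4/d\le\delta\le\alpha<1$, $\;\operatorname{vol}(\hat C_\alpha)\le e^{8r_n/\delta}\,v_f(1-\alpha+\delta)$.*

Part (a) is a high-dimensional form of density ordering. The probability that two new observations have density ratio above $e^{2r_n/\delta}$ and are misordered by $\hat g$ is at most $2\delta$. The next result shows that the exponent in (b) is optimal up to $\log^4 d$ for fixed $\delta$.

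**Theorem 2.** *Let $n\ge d$ and $\ell=d/(1024\log n)$. For every possibly randomized region $\hat C$ computed from $n$ observations, there is a convex body $K\subset\mathbb R^d$ such that, when the observations and $X$ are i.i.d. uniform on $K$,*

$$\mathbb P\{X\in\hat C\ \text{ and }\ \operatorname{vol}(\hat C)\le e^{\ell}\operatorname{vol}(K)\}\le8e^{-\ell}.$$

*In particular, if $\hat C$ has coverage $1-\alpha$, its volume exceeds $e^\ell\operatorname{vol}(K)$ with probability at least $1-\alpha-8e^{-\ell}$.*

Since $K$ itself has coverage one, this lower bound holds for every margin $\delta$. Its proof cuts random caps from a ball, following the constructions of Nazarov [2003] and Eldan [2011].

Eldan showed that polynomially many random points do not determine the volume of a convex body within a constant factor. Theorem 1(a) gives a positive counterpart: for uniform data on any convex body, the median of $1/\hat g$ over the calibration points estimates the volume within a factor $e^{O(r_n)}$, with high probability.

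## 4 Approximation on convex test functions

Let $G,W,Z$ be independent standard Gaussian vectors in $\mathbb R^d$. For convex $U:\mathbb R^d\to\mathbb R$, define

$$U^\infty(v)=\sup_x\{U(x+v)-U(x)\},\qquad \omega(U)=\mathbb E\,U^\infty(G).$$

If $U$ is a norm, then $\omega(U)=\mathbb E\,U(G)$.

**Theorem 3.** *Let $X$ be isotropic and log-concave, and let $\varepsilon\in[1/d,1]$. There is a polynomial map $p:\mathbb R^{2d}\to\mathbb R^d$ of degree at most $2\varepsilon^{-1}\log d$, with $\mathbb E|p(W,Z)|^2\le d$, such that every convex $U$ that is bounded below and has $\omega(U)<\infty$ satisfies*

$$|\mathbb E\,U(X)-\mathbb E\,U(p(W,Z))|\le C\varepsilon\log d\;\omega(U).$$

The map $p$ comes from writing $X$ as a function of $(W,Z)$ and averaging over Gaussian noise of variance about $\varepsilon$. A Lipschitz estimate for this averaging gives an error of order $\sqrt\varepsilon$, which would not match Theorem 2. We choose a representation whose squared Jacobian is dominated by its Jacobian in $Z$. For convex $U$, an integration by parts then gives an error of order $\varepsilon$.

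Negative log-densities are convex test functions, so Theorem 3 leads to a covering in Kullback–Leibler divergence.

**Theorem 4.** *For $\varepsilon\in[1/d,1]$ there is a finite set $\mathcal G_\varepsilon$ of log-concave densities, each with $d^2$-Lipschitz logarithm, such that*

$$\log|\mathcal G_\varepsilon|\le\exp(C\varepsilon^{-1}\log^2d),\qquad \min_{g\in\mathcal G_\varepsilon}\operatorname{KL}(f\|g)\le C\varepsilon d\log^2d$$

*for every isotropic log-concave density $f$.*

## 5 Limitations

The two bounds differ by $\log^4d$ in the exponent. Theorem 1 does not cover polynomial sample sizes, and its exponent grows as the margin $\delta$ shrinks. The set $\mathcal G$ is obtained by an existence argument and is searched exhaustively, so Algorithm 1 identifies a statistical limit and is not a practical method. The proofs use linear structure and do not cover general metric spaces.

## 6 Concluding remarks

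For log-concave mixtures in the range studied here, the log volume ratio of the best learnable region, multiplied by the log sample size, equals the dimension up to logarithmic factors. Allowing as many as $n^{1/8}$ components does not change this rate. C-scores remain a factor $e^{cd}$ from optimal at every subexponential sample size. It is open whether the optimal trade-off can be reached in time polynomial in $n$.

## A Proofs for Sections 2 and 3

We use the cap bound: for $|v|\le1$ and $\rho\ge0$, the fraction of the unit ball on which $\langle x,v\rangle>\rho$ is at most $e^{-d\rho^2/2}$.

*Proof of Proposition 1.* Put $T=d/12$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-cd}$ all observations satisfy $|X_i|^2\le1.01T$ and $|X_i-X_j|^2\ge1.99T$ for $i\ne j$.

By the cap bound, at least half of the ball $\{|x|^2\le0.9T\}$ satisfies $\langle x,X_i\rangle\ge-0.04T$ for all $i$. Such an $x$ has $|x-X_i|^2\le1.99T$ for all $i$. Its C-score is therefore at least that of every calibration point, and it belongs to the region. The ball has volume $(0.9\pi e/6+o(1))^{d/2}$, and $0.9\pi e/6>1.28>1.1^2$. □

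*Proof of Theorem 1, given Theorem 4.* Coverage follows from exchangeability of the calibration points and $X$. Our choice of $\varepsilon$ lies in $[1/d,1]$. Let $\Delta$ be the divergence bound of Theorem 4 plus two. Then $\Delta$ has order $d\log^4d/\log n$, and $1\le\Delta\le Cd$. Note that $n$ exceeds any fixed power of $d$ when $d$ is large.

*Step 1: a good candidate exists.* We locate the components by sample compression, as in Ashtiani et al. [2020]. Write $f=\sum_i\pi_if_i$, and call $i$ major if $\pi_i\ge n^{-1/4}$. The other components have total weight at most $n^{-1/8}$. Except with probability $me^{-cn^{3/4}}$, each major component contributes at least $\sqrt n$ disjoint blocks of $N$ points to the first half.

For $N$ independent isotropic log-concave vectors, the sample mean has expected squared norm $d/N$. The sample second-moment matrix has expected squared Frobenius error at most $Cd^2/N$. Hence, by affine equivariance, a block $I$ from $f_i$ has the following property with probability at least $1/2$: for $X\sim f_i$,

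$$\hat\Sigma_I^{-1/2}(X-\hat\mu_I)=\mu+M\tilde X,\qquad |\mu|+\|M-\mathrm I\|\le Cd^{-4},$$

where $\tilde X$ is isotropic and log-concave. Every major component has such a block, except with further probability $m2^{-\sqrt n}$.

Apply Theorem 4 to $\tilde X$. Replacing $\tilde X$ by $\mu+M\tilde X$ changes the entropy by at most one, and changes the expectation of a $d^2$-Lipschitz function by at most one. So each major $i$ has a density $g_i$ from step 1 of the algorithm with $\operatorname{KL}(f_i\|g_i)\le\Delta$.

Put $\tilde f=\sum\pi_if_i$ and $\tilde g=\sum\pi_ig_i$, summing over major $i$. Rounding the weights gives $g^*\in\mathcal H$ with $g^*\ge\tilde g/2$. The function $(a,b)\mapsto a\log_+(a/b)$ is convex and homogeneous, so

$$\int\tilde f\log_+(\tilde f/\tilde g)\le\sum\pi_i\int f_i\log_+(f_i/g_i)\le\Delta+1.$$

Also $P(f>2\tilde f)\le2\int(f-\tilde f)\le2n^{-1/8}$. By Markov's inequality, $P(f>4e^tg^*)\le2n^{-1/8}+2(\Delta+1)/t$ for $t>0$. Consequently,

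$$P(f>e^tg^*)\le C\Delta/t,\qquad1\le t\le d^3.\tag{1}$$

*Step 2: the selected candidate is good.* We have

$$\log|\mathcal H|\le m\{\log(n+1)+N\log n+n^{1/8}\}\le\sqrt n.$$

Condition on the first half. By Hoeffding's inequality, $|P_n-P|\le d^{-3}$ on all events in step 3 of the algorithm, except with probability $2d^3\exp(2\sqrt n-nd^{-6})$. The exceptional probabilities so far sum to at most $1/n$.

Every density $g'$ satisfies $P(g'>e^tf)\le e^{-t}$. Together with (1), this shows that the selection criterion at $g^*$ is at most $C\Delta$. The same bound holds at the minimizer $\hat g$. Taking $g'=g^*$ gives $P(g^*>e^{2t}\hat g)\le C\Delta/t$. Using (1) again, and $P(\hat g>e^{3t}f)\le e^{-3t}$, we obtain

$$P(|\log\hat g-\log f|>3t)\le C\Delta/t,\qquad t=1,\dots,d^3.$$

The choice $t=\lceil C\Delta/\delta\rceil\le d^3$ proves (a).

*Step 3: volume.* By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the calibration scores is uniformly within $1/d$ of its population version, except with probability $1/n$.

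Let $A$ have finite volume and $P(A)\ge1-\alpha+\delta$. The part of $A$ on which $f<\delta/(4\operatorname{vol}A)$ has probability at most $\delta/4$. Put $q=\delta e^{-4r_n/\delta}/(4\operatorname{vol}A)$. Part (a), applied with $\delta/4$, gives $P(\hat g<q)\le\alpha-\delta/2$.

At most $n(\alpha-1/d)<\lfloor(n+1)\alpha\rfloor$ calibration scores therefore lie below $q$. Hence $\hat C_\alpha\subset\{\hat g\ge q\}$, and $\operatorname{vol}(\hat C_\alpha)\le1/q\le e^{8r_n/\delta}\operatorname{vol}A$, since $r_n\ge1$. Take the infimum over $A$. □

*Proof of Theorem 2.* We may assume $\log n\le d/64$, since otherwise $8e^{-\ell}>1$. Let $\mathbb B$ be the unit ball, $\gamma$ the standard Gaussian measure and $\bar\Phi$ the standard normal tail. Put

$$b^2=8\log n,\qquad M=\frac d{32b^2}=4\ell,\qquad\lambda=\frac M{\bar\Phi(b)}.$$

For a Poisson process $\Xi$ with intensity $\lambda\gamma$, define

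$$K=\{x\in\mathbb B:\langle\xi,x\rangle\le b\text{ for all }\xi\in\Xi\}.$$

Each $x\in\mathbb B$ lies in $K$ with probability at least $e^{-M}$. By Jensen's inequality, $\mathbb E\operatorname{vol}(K)^n\ge(e^{-M}\operatorname{vol}\mathbb B)^n$.

As a prior, take the law of $\Xi$ reweighted by $\operatorname{vol}(K)^n/\mathbb E\operatorname{vol}(K)^n$. Under this prior,

$$\mathbb P(\operatorname{vol}K<e^{-M-1}\operatorname{vol}\mathbb B)\le e^{-n}.\tag{2}$$

The reweighting cancels the normalization of the likelihood. Given $X_1,\dots,X_n$, the process $\Xi$ is thus Poisson with intensity $\lambda\gamma$ restricted to $\{\xi:\max_i\langle\xi,X_i\rangle\le b\}$.

Let

$$E=\{x\in\mathbb B:|x|\ge1-2M/d,\ \max_i\langle x,X_i\rangle\le1/4\}.$$

Its complement occupies at most a fraction $e^{-2M}+ne^{-d/32}\le2e^{-2M}$ of $\mathbb B$. By (2),

$$\mathbb P(X\notin E)\le e^{-n}+2e^{1-M}.\tag{3}$$

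Fix $x\in E$. Then $b/|x|-b\le4Mb/d=1/(8b)$. The normal hazard rate is at most $2b$ on $[b,b+1]$, so $\bar\Phi(b/|x|)\ge e^{-1/4}\bar\Phi(b)\ge\frac34\bar\Phi(b)$. Since $|x+X_i|^2\le5/2$,

$$\sum_{i=1}^n\gamma\{\xi:\langle\xi,x\rangle>b,\ \langle\xi,X_i\rangle>b\}\le ne^{-4b^2/5}\le\tfrac14\bar\Phi(b).$$

The last step uses $\bar\Phi(b)\ge e^{-b^2/2}/(4b)$. The posterior intensity of the constraints that exclude $x$ is therefore at least $M/2$, so $\mathbb P(x\in K\mid X_1,\dots,X_n)\le e^{-M/2}$.

Regions of zero or infinite volume contribute nothing below. By Fubini's theorem,

$$\mathbb P\{X\in\hat C\cap E,\ \operatorname{vol}\hat C\le e^\ell\operatorname{vol}K\}\le e^\ell\,\mathbb E\frac{\operatorname{vol}(\hat C\cap E\cap K)}{\operatorname{vol}\hat C}\le e^{\ell-M/2}=e^{-\ell}.$$

Adding (3) bounds the prior average of the probability in the theorem by $8e^{-\ell}$. Some $K$ satisfies the same bound. □

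## B Proofs for Section 4

We write $\|\cdot\|$ for the operator norm and $h$ for differential entropy, and take convex potentials to be lower semicontinuous. We use five standard facts.

- **Brascamp–Lieb.** Under a density proportional to $e^{-V-\psi}$, with $V$ convex and $\nabla^2\psi\succ0$, one has $\operatorname{Var}u\le\mathbb E\langle(\nabla^2\psi)^{-1}\nabla u,\nabla u\rangle$.
- **Cramér–Rao.** A density proportional to $e^{-\Phi}$ on $\mathbb R^d$ with $0\preceq\nabla^2\Phi\preceq L\,\mathrm I$ has covariance at least $\mathrm I/L$.
- **Klartag [2023].** A log-concave law with covariance $A$ satisfies $\operatorname{Var}u\le C\|A\|\log d\;\mathbb E|\nabla u|^2$.
- **Borell's lemma.** An isotropic log-concave $X$ satisfies $\mathbb P(|X|>t\sqrt d)\le2e^{-ct}$.
- **Entropy bound** (see Bobkov and Madiman [2011]). A log-concave density $f=e^{-V}$ satisfies $h(f)\le\inf V+d$.

### B.1 Conditioning on a noisy observation

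Let $X$ be isotropic and log-concave. Put $Y_s=sX+B_s$ for an independent Brownian motion $B$. Given the path up to time $s$, the density of $X$ is multiplied by a factor proportional to $\exp(\langle Y_s,x\rangle-s|x|^2/2)$. Let $a_s$ and $A_s$ be the conditional mean and covariance. The stochastic localization equations [Eldan, 2013] are

$$da_s=A_s\,d\tilde B_s,\qquad dA_s=\sum_iH_{i,s}\,d\tilde B_{i,s}-A_s^2\,ds.$$

Here $\tilde B$ is a Brownian motion, $\bar X=X-a_s$, and $H_{i,s}=\mathbb E_s[\bar X_i\bar X\bar X^\top]$, with $\mathbb E_s$ the conditional expectation.

The next lemma is known; see Bizeul and Klartag [2025b]. We include the short proof. For a convex body $K$ with $0$ in its interior, write $\|x\|_K=\inf\{t>0:x\in tK\}$.

**Lemma 1.** *Let $s_0=c/\log^2d$ with $c$ sufficiently small.*

*(a) $\mathbb P(\sup_{s\le s_0}\|A_s-\mathrm I\|\ge1/2)\le d^{-8}$.*

*(b) $\mathbb E\|G\|_K\le C\log d\;\mathbb E\|X\|_K$ for every such $K$.*

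*Proof.* Let $\sigma$ be the minimum of $s_0$ and the first time at which $\|A_s-\mathrm I\|=1/2$. For a unit vector $v$, put $Q=\mathbb E_s[\langle v,\bar X\rangle\bar X\bar X^\top]$. Before time $\sigma$, Cauchy–Schwarz and Klartag's inequality give

$$\sum_i|H_{i,s}v|^2=\|Q\|_F^2=\operatorname{Cov}_s(\langle v,\bar X\rangle,\bar X^\top Q\bar X)\le C\sqrt{\log d}\,\|Q\|_F.$$

Thus $\sum_iH_{i,s}^2\preceq\kappa\,\mathrm I$ with $\kappa=C\log d$.

Let $M_s$ be the martingale part of $A_s$, stopped at $\sigma$. The second derivative of $\operatorname{tr}\exp$ at $M$ in direction $H$ is at most $\operatorname{tr}(e^MH^2)$. Hence $e^{-\theta^2\kappa s/2}\operatorname{tr}e^{\theta M_s}$ is a supermartingale for each real $\theta$. The maximal inequality yields

$$\mathbb P\Big(\sup_{s\le s_0}\|M_s\|\ge1/4\Big)\le2d\,e^{-1/(32\kappa s_0)}\le d^{-8}.$$

The accumulated drift has norm at most $9s_0/4<1/4$. This proves (a).

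For (b), put $L_s=a_{s\wedge\sigma}+\tilde B_s-\tilde B_{s\wedge\sigma}$. This martingale starts at zero and has instantaneous covariance at least $\mathrm I/4$. The function $u(s,x)=\mathbb E\|x+\frac12\sqrt{s_0-s}\,G\|_K$ is convex in $x$ and solves $\partial_su+\frac18\Delta u=0$. By Itô's formula, $u(s,L_s)$ is a submartingale. Therefore

$$\tfrac12\sqrt{s_0}\,\mathbb E\|G\|_K\le\mathbb E\|L_{s_0}\|_K\le\mathbb E\|a_\sigma\|_K+d^{-8}\sqrt{s_0}\,\mathbb E\|G\|_K.$$

Jensen's inequality gives $\mathbb E\|a_\sigma\|_K\le\mathbb E\|X\|_K$. □

### B.2 Transporting a Gaussian to a family of tilts

In the next lemma, the bound $J\preceq\mathrm I$ is the contraction theorem of Caffarelli [2000], which we obtain by the covariance argument of Chewi and Pooladian [2023]. The additional point is that the same matrix $J$ controls the derivative in the tilt $y$.

**Lemma 2.** *Let $e^{-V}$ be a compactly supported log-concave density. Let $\rho_y$ have density proportional to $\exp\{-V(x)-|x|^2/2+\langle y,x\rangle\}$. There is a Lipschitz map $S:\mathbb R^{2d}\to\mathbb R^d$ with $S(y,Z)\sim\rho_y$ for every $y$. Almost everywhere, $J=\partial_zS$ is symmetric and*

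$$(\partial_yS)(\partial_yS)^\top\preceq J\preceq\mathrm I.$$

*Proof.* Fix $b\ge1$. Start Sinkhorn's iteration from $\psi_0=(1+b)|x|^2/2-\langle y,x\rangle$:

$$\Phi_j(z)=\frac{|z|^2}2+\log\int e^{b\langle x,z\rangle-V(x)-\psi_j(x)}dx,$$

$$\psi_{j+1}(x)=\frac{|x|^2}2-\langle y,x\rangle+\log\int e^{b\langle x,z\rangle-\Phi_j(z)}dz.$$

By compactness of the support, these functions are smooth in all variables, including $y$, and we may differentiate under the integrals.

Let $\Pi_j$ and $\Pi_j'$ have densities proportional to $e^{b\langle x,z\rangle-V-\psi_j-\Phi_j}$ and $e^{b\langle x,z\rangle-V-\psi_{j+1}-\Phi_j}$. The $z$-marginal of $\Pi_j$ is $\gamma$, and the $x$-marginal of $\Pi_j'$ is $\rho_y$. Put

$$S_j=\mathbb E_{\Pi_j}[x\mid z],\qquad\Sigma=\operatorname{Cov}_{\Pi_j}(x\mid z),\qquad\Gamma=\operatorname{Cov}_{\Pi_j}(z\mid x).$$

Then $\partial_zS_j=b\Sigma$, $\nabla^2\Phi_j=\mathrm I+b^2\Sigma$ and $\nabla^2\psi_{j+1}=\mathrm I+b^2\Gamma$.

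Let a dot denote differentiation in $y$ along a unit vector $e$. We prove by induction that, for all vectors $v$,

$$\nabla^2\psi_j\succeq b\,\mathrm I,\qquad\langle\nabla\dot\psi_j,v\rangle^2\le(1+b)\,v^\top\nabla^2\psi_j\,v.\tag{4}$$

Both statements hold for $j=0$. Assume them for $j$. Brascamp–Lieb gives $\Sigma\preceq\mathrm I/b$ and $\operatorname{Var}(\dot\psi_j\mid z)\le1+b$. Cramér–Rao then gives $\Gamma\succeq\mathrm I/(1+b)$. Hence $\nabla^2\psi_{j+1}\succeq\{1+b^2/(1+b)\}\mathrm I\succeq b\,\mathrm I$.

Since $\dot S_j=-\operatorname{Cov}(x,\dot\psi_j\mid z)$,

$$\langle\dot S_j,v\rangle^2\le(1+b)\,v^\top\Sigma v.\tag{5}$$

Using $\nabla\dot\Phi_j=b\dot S_j$ and $b^2\Sigma\preceq b\,\mathrm I$, we get

$$\langle\nabla\dot\Phi_j,v\rangle^2\le(1+b)\,b^2v^\top\Sigma v\le b\,v^\top\nabla^2\Phi_j\,v.$$

So $\operatorname{Var}(\dot\Phi_j\mid x)\le b$, again by Brascamp–Lieb. Finally, $\nabla\dot\psi_{j+1}=-e-b\operatorname{Cov}(z,\dot\Phi_j\mid x)$, and Cauchy–Schwarz gives

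$$|\langle\nabla\dot\psi_{j+1},v\rangle|\le|v|+\sqrt b\,(b^2v^\top\Gamma v)^{1/2}\le\sqrt{1+b}\,(v^\top\nabla^2\psi_{j+1}v)^{1/2}.$$

This proves (4). Taking the supremum over $e$ in (5) yields

$$\tfrac b{1+b}(\partial_yS_j)(\partial_yS_j)^\top\preceq\partial_zS_j\preceq\mathrm I.\tag{6}$$

It remains to pass to the limit. Fix $y$, and let $\mu_j$ be the $x$-marginal of $\Pi_j$. The divergence $\operatorname{KL}(\rho_y\otimes\gamma\,\|\,\cdot\,)$ is finite at $\Pi_0$. By the chain rule, it decreases by $\operatorname{KL}(\rho_y\|\mu_j)$ from $\Pi_j$ to $\Pi_j'$, and does not increase from $\Pi_j'$ to $\Pi_{j+1}$. Hence $\mu_j\to\rho_y$ in total variation, and so in the Wasserstein distance $\mathcal W_2$. Moreover, $\mathbb E_{\Pi_j}|x-S_j|^2\le d/b$.

The maps $S_j$ are bounded and Lipschitz in $(y,z)$, uniformly in $j$ and $b$. A subsequence converges locally uniformly to a map $S^b$. For every $y$, the law of $S^b(y,Z)$ is within $\sqrt{d/b}$ of $\rho_y$ in $\mathcal W_2$. A further subsequential limit as $b\to\infty$ gives $S$. The derivatives converge weak-star. Symmetry and (6) are closed convex constraints on the derivatives, so they pass to the limit. □

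**Lemma 3.** *Let $X$ be isotropic and log-concave with $|X|\le2d$. There is a bounded Lipschitz map $F:\mathbb R^{2d}\to\mathbb R^d$ such that $F(W,Z)$ has the law of $X$. Almost everywhere, $\partial_zF$ is symmetric positive semidefinite, and the full Jacobian satisfies*

$$DF\,DF^\top\preceq\Lambda\,\partial_zF+R\,\mathrm I,\qquad\Lambda=C\log d,\tag{7}$$

*for a function $R\ge0$ with $\mathbb ER(W)\le d^{-3}$.*

*Proof.* We first transport $W$ to $\sqrt{s_0}X+G$, using the flow of Kim and Milman [2012]. Its Jacobian is controlled through conditional covariances, as in Mikulincer and Shenfeld [2024].

The laws of $rX+G$ solve the continuity equation with the bounded smooth velocity field $v_r(u)=\mathbb E[X\mid rX+G=u]$. Its derivative is $r\operatorname{Cov}(X\mid rX+G=u)$. The flow from $r=0$ to $r=\sqrt{s_0}$ is a diffeomorphism $T$, and $T(W)$ has the law of $\sqrt{s_0}X+G$. Grönwall's inequality gives

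$$\|DT(W)\|^2\le\exp\int_0^{s_0}\|A_s'\|\,ds,$$

where, for each $s$, the covariance $A_s'$ along the flow has the law of $A_s$.

The support bound and Brascamp–Lieb give $\|A_s'\|\le\min(4d^2,1/s)$. Hence $\|DT\|^2\le11d^2$ everywhere. By Lemma 1(a) and Markov's inequality,

$$4d^2\int_0^{s_0}\mathbf 1\{\|A_s'\|>3/2\}\,ds\le\tfrac12$$

outside an event $\mathcal E$ of probability at most $8s_0d^{-6}$. Outside $\mathcal E$ we therefore have $\|DT\|^2\le3$.

Apply Lemma 2 to the density of $\sqrt{s_0}X$. Then $\rho_y$ is the conditional law of $\sqrt{s_0}X$ given $\sqrt{s_0}X+G=y$. So $F(w,z)=s_0^{-1/2}S(T(w),z)$ has the required law, and

$$DF\,DF^\top\preceq s_0^{-1}(\|DT\|^2J+J^2)\preceq4s_0^{-1/2}\partial_zF+11d^2s_0^{-1}\mathbf 1_{\mathcal E}\,\mathrm I.$$

The last coefficient has expectation at most $88d^{-4}\le d^{-3}$. □

### B.3 Proof of Theorem 3

The function $U^\infty$ is the support function of the set of all subgradients of $U$. It is nonnegative because $U$ is bounded below. Thus $U^\infty(G)\ge\langle\zeta,G\rangle_+$ for every subgradient $\zeta$. Taking expectations gives

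$$\operatorname{Lip}(U)\le\sqrt{2\pi}\,\omega(U)\le3\,\omega(U).\tag{8}$$

We may therefore normalize $\omega(U)=1$.

We make two reductions, each costing at most $C/d\le C\varepsilon$. First, condition $X$ on $|X|\le d$ and restandardize. By Borell's lemma, the result is isotropic and log-concave, is bounded by $2d$, and is within $1/d$ of $X$ in $\mathcal W_1$. Second, convolve $U$ with $N(0,d^{-4}\mathrm I)$. This changes $U$ by at most $3d^{-3/2}$, does not increase $U^\infty$, and ensures $0\preceq\nabla^2U\preceq3d^2\mathrm I$.

Let $F$ be given by Lemma 3. Let $O_t$ be the Ornstein–Uhlenbeck semigroup on $\mathbb R^{2d}$, and put $F_t=O_tF$. Then $DF_t=e^{-t}O_tDF$. Jensen's inequality, (7) and $\partial_zF\succeq0$ give

$$DF_t\,DF_t^\top\preceq e^{-2t}O_t(DF\,DF^\top)\preceq\Lambda\,\partial_zF_t+(O_tR)\,\mathrm I.$$

Evaluate all maps at $(W,Z)$. For $t>0$, Gaussian integration by parts yields

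$$0\le-\frac d{dt}\mathbb E\,U(F_t)=\mathbb E\operatorname{tr}\{\nabla^2U(F_t)\,DF_t\,DF_t^\top\}\le\Lambda\,\mathbb E\operatorname{tr}\{\nabla^2U(F_t)\,\partial_zF_t\}+3.$$

The remaining trace is the divergence in $z$ of $\nabla U\circ F_t$. A second integration by parts gives

$$\mathbb E\operatorname{tr}\{\nabla^2U(F_t)\,\partial_zF_t\}=\mathbb E\langle\nabla U(F_t),Z\rangle\le\mathbb E\,U^\infty(Z)\le1.$$

Hence $0\le\mathbb E\,U(F)-\mathbb E\,U(F_\varepsilon)\le\varepsilon(\Lambda+3)$.

Let $p$ be the Hermite expansion of $F_\varepsilon$ up to degree $k=\lfloor2\varepsilon^{-1}\log d\rfloor$. It does not depend on $U$. Since $\mathbb E|F|^2=d$, we have $\mathbb E|p|^2\le d$ and

$$\|F_\varepsilon-p\|_{L^2}\le e^{-\varepsilon(k+1)}\sqrt d\le d^{-3/2}.$$

By (8), replacing $F_\varepsilon$ by $p$ costs at most $3\varepsilon$. □

### B.4 Proof of Theorem 4

A potential $V$ may be infinite outside its support, so we first replace it by a finite test function.

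**Lemma 4.** *For every isotropic log-concave density $f$ there is a convex $U_f$, bounded below, such that*

$$\int e^{-U_f}=1,\qquad\int U_f\,f\le h(f)+4,\qquad\omega(U_f)\le Cd\log d.$$

*Proof.* Write $f=e^{-V}$, let $X\sim f$, and put $v_0=\inf V$. By Jensen's inequality and the entropy bound, $V(0)\le\mathbb EV(X)\le v_0+d$. So $K=\{V\le v_0+2d\}$ is a convex body with $0$ in its interior.

If $1<t<\|x\|_K$, convexity gives $2d<V(x/t)-v_0\le d+(V(x)-v_0)/t$. Hence $\|x\|_K\le1+(V(x)-v_0)/d$, and $\mathbb E\|X\|_K\le2$. By Lemma 1(b), $\mathbb E\|G\|_K\le C\log d$.

Define

$$U(x)=\inf_{x'}\{V(x')+4d\,\|x-x'\|_K\}.$$

This function is finite and convex, with $v_0\le U\le V$ and $U^\infty\le4d\|\cdot\|_K$. In particular, $\omega(U)\le Cd\log d$.

Given $x$ and $x'$, choose an integer $j\ge1$ with $j-1\le d\|x-x'\|_K\le j$. Then $x=x'+(j/d)q$ for some $q\in K$. Convexity and $V\ge v_0$ give $V(x/(1+j/d))\le V(x')+2j$. Therefore

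$$e^{-U(x)}\le\sum_{j\ge1}e^{4-2j}f\Big(\frac x{1+j/d}\Big),\qquad\int e^{-U}\le\sum_{j\ge1}e^{4-2j}(1+j/d)^d\le e^4.$$

Take $U_f=U+\log\int e^{-U}$. □

For each isotropic log-concave $f$, fix a polynomial $p_f$ from Theorem 3. These polynomials lie in the ball of radius $\sqrt d$ of a subspace of $L^2(\gamma\otimes\gamma;\mathbb R^d)$ of dimension

$$D=d\binom{2d+k}k\le d(2d+1)^k,\qquad k=\lfloor2\varepsilon^{-1}\log d\rfloor.$$

Partition this ball into at most $(5d^{3/2})^D$ cells of diameter at most $1/d$.

Suppose $p_f$ and $p_{f'}$ lie in the same cell. Apply Theorem 3 to both laws with the test function $U_{f'}$, and use (8) to compare the two polynomials. By Lemma 4 and $\varepsilon\ge1/d$,

$$\int U_{f'}\,f\le\int U_{f'}\,f'+(C\varepsilon\log d+3/d)\,\omega(U_{f'})\le h(f')+\Delta_0,$$

where $\Delta_0=C\varepsilon d\log^2d$. Subtracting $h(f)$ gives

$$\operatorname{KL}(f\|e^{-U_{f'}})\le h(f')-h(f)+\Delta_0.$$

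Interchanging $f$ and $f'$, and using that divergence is nonnegative, shows $h(f')-h(f)\le\Delta_0$. Thus $\operatorname{KL}(f\|e^{-U_{f'}})\le2\Delta_0$.

Choose one $f'$ for each occupied cell, and let $\mathcal G_\varepsilon$ consist of the densities $e^{-U_{f'}}$. By (8), their logarithms have Lipschitz constant at most $Cd\log d\le d^2$. Finally,

$$\log|\mathcal G_\varepsilon|\le D\log(5d^{3/2})\le\exp(C\varepsilon^{-1}\log^2d).\qquad\square$$
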